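# THE PRIVATE TAIL: INSTANCE-OPTIMAL PROTOTYPES FOR LONG-TAILED CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differentially private classifiers lose much of their recall on rare classes. We determine which part of this loss is unavoidable in a model where each class has an arbitrary shape and an independent random embedding in feature space. Among $C$ classes under $\rho$-zCDP, a class with $n$ examples has a *private tail*: the largest part of the class whose similarities to the whole class have cut norm at most $\sqrt{\log C}/(n\sqrt\rho)$. Up to constant factors in this threshold, no private learner recognizes that part, even if it knows the shape. We introduce iterated clipped prototypes (ICP), a near-linear-time learner that misses no more than the private tail, up to a polylogarithmic factor in the threshold. ICP therefore competes with every private learner on every collection of shapes. When within-class similarities are nonnegative, a single noisy class sum is already optimal up to a constant factor in class size. With signed similarities, a single noisy sum can need polynomially more examples under every frozen encoder.

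## 1 INTRODUCTION

A simple private classifier releases one noisy feature sum per class and compares each query with these sums (Wahdany et al., 2025). Anonymous (2027) improve this approach by correcting distances and regularizing the prototypes, but a large gap remains on rare classes. On long-tailed CIFAR-100 at $\rho=1/8$, their two methods have tail recall 7.5% and 14.5%, against 65.0% for clean class means. Such a gap could come from the decoder, from the use of one sum per class, or from privacy itself. Telling these causes apart requires a limit that applies to all private learners and to the particular shape of each class.

We identify this limit for classes with arbitrary internal structure, such as clusters, manifolds, or many small subpopulations. The governing quantity is the cut norm of the within-class similarity kernel. A training example contributes to recognizing a query in proportion to their similarity. A learner may attach a sign or a unit vector to each contribution, but privacy prevents it from enlarging the contribution. Grothendieck's inequality turns this restriction into a cut-norm bound on recall.

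Our main result is a learner that nearly attains this bound without knowing the shapes. *Iterated clipped prototypes* (ICP) alternates between a noisy sum of the examples it does not yet recognize and a noisy sum of the whole class. On any dataset, in any dimension, the examples it leaves unrecognized have small cut norm with high probability. In our model, its errors consequently form a set that is hard for every other private learner.

We also give a condition under which iteration is unnecessary. If similarities within a class are nonnegative, one noisy sum recognizes a query once its total expected similarity to the training examples exceeds $\sqrt{\log C/\rho}$. No private learner improves this threshold by more than a constant factor. That factor approaches one when most of each feature's variance is specific to the example.

## 2 RARE CLASSES AND THEIR SHAPES

### 2.1 Learning setting

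There are $C\ge2$ classes. Fix $\nu\in(0,1]$. The *shape* of class $c$ is an arbitrary distribution $P_c$ on $\{\xi\in\mathbb R^k:\|\xi\|^2\le1-\nu^2\}$, with no restriction on $k$. Each class has its own independent $d\times k$ matrix $G_c$ of standard Gaussians. An example with latent position $\xi$ has features

$$X=G_c\xi+\nu(\xi)z,\qquad \nu(\xi)=\sqrt{1-\|\xi\|^2},\qquad z\sim\mathcal N(0,I_d),\tag{1}$$

where $z$ is drawn afresh for each example. Every example is marginally $\mathcal N(0,I_d)$. Two examples from one class satisfy $\mathbb E\langle X,X'\rangle/d=\langle\xi,\xi'\rangle$, which we call their *similarity*. At least a fraction $\nu^2$ of each example's variance is its own.

The training set contains $n_c\ge1$ examples of class $c$, with independent positions $\zeta_j\sim P_c$. Learners must satisfy $\rho$-zCDP on all datasets under addition or removal of one labeled record (Bun & Steinke, 2016). For a learner $A$, let $e_c^A(\xi)$ be the probability of misclassifying a fresh class-$c$ example at position $\xi$. This probability includes the embeddings, the training set, and the learner's randomness.

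Our lower bounds allow the learner to know the shapes, the class sizes, and any public data independent of the embeddings and examples. It may use unlimited computation and output any classifier. Our upper bounds use only a public integer $N\ge8$ with $N>\max_cn_c$, and they assume $d\ge c_0\log N$ for a large absolute constant $c_0$. Throughout, $0<\rho\le1/8$.

Call class $c$ *rare* if $\rho n_c^2\le d$. In this regime the Gaussian mechanism's noise is at least comparable in norm to the class sum.

### 2.2 The private tail

A measurable weight $\omega$ with values in $[0,1]$ describes a part of a class. Its *cut norm* is

$$\Gamma_c(\omega)=\sup_{\chi:\mathbb R^k\to\{\pm1\}}\ \mathbb E_{\xi\sim P_c}\Big[\omega(\xi)\,\big|\mathbb E_{\zeta\sim P_c}\,\chi(\zeta)\langle\xi,\zeta\rangle\big|\Big].\tag{2}$$

This functional is monotone, subadditive, and homogeneous in $\omega$, and $\Gamma_c(1)\le1$. Define the tail profile and the resolution of class $c$ by

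$$\tau_c(\theta)=\sup\{\mathbb E_{P_c}\omega:\ 0\le\omega\le1,\ \Gamma_c(\omega)\le\theta\},\qquad \theta_c=\frac{\sqrt{\log C}}{n_c\sqrt\rho}.\tag{3}$$

The private tail has mass $\tau_c(\theta_c)$.

Write $s_c(\xi)=\mathbb E_{\zeta\sim P_c}|\langle\xi,\zeta\rangle|$. A class is *coherent* if all similarities on the support of $P_c$ are nonnegative. For a coherent class, $\chi\equiv1$ is optimal in Equation (2), so $\Gamma_c(\omega)=\mathbb E[\omega s_c]$.

## 3 ITERATED CLIPPED PROTOTYPES

ICP treats each class separately. It maps training and test features to $x=X/\max\{2\sqrt d,\|X\|\}$, so that $\|x\|\le1$.

### 3.1 Private releases

Let $x_1,\dots,x_n$ be the examples of one class, and let $\psi$ clip a real number to $[-1,1]$. Set

$$p=\lceil\log_2N\rceil,\quad J=12000p^5,\quad H=2pJ,\quad T=pH,\quad \sigma^2=\frac1{8\log(2N^2CT)},\quad \eta=\sigma\sqrt{\frac{\rho}{pT}}.\tag{4}$$

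ICP maintains a set $U$ of *uncovered* examples, initially $[n]$, and a scale $r_j$ for each example. It runs $p$ epochs. Each epoch resets all scales to one and then runs $J$ phases. The set $U$ is never reset.

A phase draws $w_0\sim\mathcal N(0,\sigma^2I_d)$. For $t=1,\dots,p$, it releases

$$u_t=\eta\sum_{i\in U}\psi(\langle w_{t-1},x_i\rangle)\,x_i+\sigma g_t,\qquad w_t=\eta\sum_{j=1}^n\psi\!\left(\frac{\langle u_t,x_j\rangle}{r_j}\right)x_j+\sigma g_t',\tag{5}$$

with fresh standard Gaussian vectors $g_t,g_t'$. The phase ends with two updates:

1. Remove $i$ from $U$ if $|\langle w_t,x_i\rangle|>1$ for some $0\le t\le p$.
2. Double $r_j$ if $|\langle u_t,x_j\rangle|>r_j$ for some $1\le t\le p$.

The vector $u_t$ summarizes the uncovered examples. Every example in the class then contributes to $w_t$ with the sign suggested by that summary. Covered examples thus keep helping the others, and their scales grow when their contributions saturate.

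**Proposition 1 (Privacy).** *The vectors $u_t,w_t$ from all phases and classes jointly satisfy $\rho/(2p)$-zCDP. Computing them for a class takes $O(nd\log^7N)$ arithmetic operations.*

### 3.2 Prediction

The prototypes of a class are all its vectors $w_t$, projected onto the ball of radius $3\sigma\sqrt d$. A class *accepts* $x$ if one of its prototypes $w$ has $|\langle w,x\rangle|>1$. ICP predicts an accepting class, with arbitrary choices when there are several or none. Projection prevents large classes from accepting examples of rare ones.

## 4 OPTIMAL RECALL OF RARE CLASSES

We first bound the cut norm of what ICP misses. We then show that every private learner misses any part with small cut norm. Appendix A contains the proofs.

### 4.1 What ICP misses

For a set $U$ of training examples, write

$$\operatorname{cut}(U)=\max_{\varepsilon\in\{\pm1\}^n}\sum_{i\in U}\Big|\sum_{j=1}^n\varepsilon_j\langle x_i,x_j\rangle\Big|.$$

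**Theorem 2 (Coverage of any dataset).** *Let $x_1,\dots,x_n$ be any $n\le N$ vectors in the unit ball, in any dimension. With probability at least $1-2/N$, the final uncovered set satisfies*

$$\frac{\operatorname{cut}(U)}n\le\frac{32H}\eta=O\!\left(\log^{10}N\,\sqrt{\frac{\log(NC)}\rho}\right).\tag{6}$$

Theorem 2 does not use the model in Equation (1). Under that model, the guarantee extends to fresh examples and to the multiclass decision.

**Theorem 3 (Cut norm of the errors).** *There is an absolute constant $c_1$ such that, with $\Lambda=c_1\log^{12}N$, every rare class satisfies*

$$\Gamma_c(e_c^{\mathrm{ICP}})\le\Lambda\theta_c.\tag{7}$$

*The other classes need not be rare.*

### 4.2 What every private learner misses

Let $\beta_c$ be the probability that a trained classifier assigns label $c$ to an independent $\mathcal N(0,I_d)$ vector. These probabilities sum to one.

**Theorem 4 (Limit on recall).** *Let $A$ be any $\rho$-zCDP learner, and let $\mathcal T$ be any set of at least $\sqrt C$ classes. For all weights $\omega_c$,*

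$$\frac1{|\mathcal T|}\sum_{c\in\mathcal T}\mathbb E_{P_c}\big[\omega_c(1-e_c^A)\big]\le\frac1{|\mathcal T|}+\frac{18}\nu\max_{c\in\mathcal T}\frac{\Gamma_c(\omega_c)}{\theta_c}.\tag{8}$$

*Moreover, at every position $\xi$ of every class with $0<\beta_c<1$,*

$$1-e_c^A(\xi)\le\frac{\rho\,(n_cs_c(\xi)+1/2)^2/\nu^2+\log2}{\log(1/\beta_c)}.\tag{9}$$

The term $1/|\mathcal T|$ accounts for guessing. Combining the two directions gives our main result. Write $\operatorname{Err}(A)=|\mathcal T|^{-1}\sum_{c\in\mathcal T}\mathbb E_{P_c}e_c^A$ for the balanced error on $\mathcal T$.

**Theorem 5 (Instance optimality).** *Fix any shapes and class sizes, a set $\mathcal T$ of at least $\sqrt C$ rare classes, and $\alpha\in(0,1)$. Then*

$$\frac1{|\mathcal T|}\sum_{c\in\mathcal T}\tau_c\!\left(\frac{\alpha\nu\theta_c}{18}\right)-\alpha-\frac1{|\mathcal T|}\ \le\ \inf_A\operatorname{Err}(A)\ \le\ \operatorname{Err}(\mathrm{ICP})\ \le\ \frac1{|\mathcal T|}\sum_{c\in\mathcal T}\tau_c(\Lambda\theta_c),\tag{10}$$

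*where the infimum ranges over all $\rho$-zCDP learners. If such a learner $A$ is instead trained with at most $\alpha\nu n_c/(18\Lambda)$ examples of each class $c\in\mathcal T$, then*

$$\frac1{|\mathcal T|}\sum_{c\in\mathcal T}\mathbb E_{P_c}\big[e_c^{\mathrm{ICP}}(1-e_c^A)\big]\le\alpha+\frac1{|\mathcal T|}.\tag{11}$$

*In particular, $\operatorname{Err}(\mathrm{ICP})\le\operatorname{Err}(A)+\alpha+1/|\mathcal T|$.*

Equation (11) is stronger than a comparison of average errors. The competitor may devote itself entirely to the positions where ICP fails. It still recognizes little mass there. For fixed $\alpha$ and $\nu$, a polylogarithmic increase in class size replaces all knowledge of the shapes and all freedom in choosing the algorithm.

### 4.3 When one release suffices

Fix $\delta\in(0,1/4)$. The *normalized-sum* classifier releases

$$Y_c=\sum_{j\text{ in class }c}\frac{X_j}{\max\{(1+\delta)\sqrt d,\|X_j\|\}}+Z_c,\qquad Z_c\sim\mathcal N\!\left(0,\frac{I_d}{2\rho}\right),\tag{12}$$

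and predicts $\arg\max_c\langle X,Y_c\rangle/\|Y_c\|$. It satisfies $\rho$-zCDP. Apart from the feature scaling, it is a baseline of Anonymous (2027).

**Theorem 6 (Coherent classes).** *Suppose class $c$ is coherent and $2\rho n_c^2\le\delta^2d$. For $\xi$ in its support, put $t=\sqrt{2\rho}\,n_cs_c(\xi)$. Then*

$$e_c^{\mathrm{sum}}(\xi)\le Ce^{-(1-4\delta)^2t^2/2}+\frac2{\delta^2t}+(n_c+1)e^{-\delta^2d/2}.\tag{13}$$

*If every class in $\mathcal T$ meets these conditions with $\delta=1/8$, Theorem 5 holds for the normalized sum with $\Lambda$ replaced by an absolute constant.*

Equations (9) and (13) locate a threshold at each query. Fix $\nu$ and $a\in(0,1)$. Let $C\to\infty$ with $(\rho n_c^2+\log n_c)/d\to0$, and choose $\delta$ small in terms of $a$.

- If $n_cs_c(\xi)\ge(1+a)\sqrt{\log C/\rho}$, the normalized sum has recall tending to one at $\xi$.
- If $n_cs_c(\xi)\le(1-a)\nu\sqrt{\log C/\rho}$, every private learner has recall at most $(1-a)^2+o(1)$ there. This excludes only the at most $C/\log C$ classes with $\beta_c>(\log C)/C$.

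The thresholds differ by the factor $\nu$, whatever the coherent shape. Multiple modes or curved structure therefore give no larger advantage to a more elaborate learner. Signed similarities change this conclusion.

**Proposition 7 (A limit of frozen encoders).** *Let every class have size $n$ and shape uniform on $\{\pm\sqrt\gamma\,v\}$ for a unit vector $v$. Let $\phi_c$ be any fixed measurable maps into a Euclidean unit ball. Any classifier computed from the class counts and the sums $\sum_j\phi_c(X_j)+\mathcal N(0,I/(2\rho))$ has balanced accuracy at most*

$$\frac1C+3\sqrt{\frac{\rho\gamma(n+\gamma^2n^2)}{\log C}}.\tag{14}$$

Fix $C$, let $\rho=\gamma\to0$ with $d$ sufficiently large, and write $n=K\sqrt{\log C}/(\gamma\sqrt\rho)$. Every frozen encoder remains at chance when $K=o(\gamma^{-1/2})$. Here $\tau_c(\theta)=\min\{1,\theta/\gamma\}$, so ICP has error at most $\Lambda/K$. Taking $N=n+1$, a polylogarithmic $K$ suffices.

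## 5 EXAMPLES

**One cluster.** If $P_c$ is a point mass of squared norm $\gamma$, the class is a Gaussian cluster and $\tau_c(\theta)=\min\{1,\theta/\gamma\}$. For $\gamma\le1/2$, small constant error requires class size of order $\sqrt{\log C}/(\gamma\sqrt\rho)$. Without privacy, one example suffices in high dimension.

**A long tail within a class.** Suppose the class has orthogonal subpopulations with masses $\pi_l$ and squared norm $1/2$. Then $\Gamma_c(\omega)=\frac12\sum_l\omega_l\pi_l^2$. The private tail fills with subpopulations in increasing order of frequency. Theorem 6 shows that the class sum is optimal up to constants, although it never identifies the subpopulations.

**Clear and faint examples.** Put half the mass at $v/\sqrt2$ and half at $\epsilon v$, for small $\epsilon$. The faint examples have normalized margin of order $\epsilon$, so margin-based sample bounds scale as $\epsilon^{-2}$. However, $\Gamma_c(\omega)\ge\epsilon\,\mathbb E\omega/3$, and our bounds scale as $\epsilon^{-1}$. Multiplying each position by a random sign makes the class mean zero but leaves $\Gamma_c$ unchanged. ICP keeps its guarantee.

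## 6 RELATED WORK

**Private classification from features.** Wahdany et al. (2025) and Anonymous (2027) develop private prototypes for imbalanced data. Wang et al. (2024) prove dimension-independent upper bounds for noisy gradient descent near neural collapse. Margin-based learners have sample bounds quadratic in the inverse margin (Nguyen et al., 2020; Bassily et al., 2022), including when outliers are allowed (Wang et al., 2025). These guarantees do not compare a learner with all private learners on each class shape. Our benchmark reveals the instance up to its embedding. It follows the idea of competitive distribution estimation, which reveals the instance up to a permutation (Orlitsky & Suresh, 2015; Valiant & Valiant, 2016).

**Long tails and information bounds.** Feldman (2020) and Brown et al. (2021) show that accuracy on rare subpopulations requires memorization. The closest lower bound is that of Feldman et al. (2025), which implies the $1/(\gamma\sqrt\rho)$ barrier for distinguishing one Gaussian cluster from a background. Theorem 4 treats arbitrary shapes and arbitrary parts of a class. Its use of scores comes from tracing and score attacks (Dwork et al., 2015; Cai et al., 2023). Combining the Gaussian log-Sobolev inequality with a bound on the conditional score also appears in arXiv:2612.46744. Our contribution is the resulting cut-norm limit and a learner that nearly attains it.

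**Power iteration and reweighting.** Private power methods estimate leading eigenspaces (Hardt & Roth, 2013; Hardt & Price, 2014), with recent adaptive and clipped versions (Nguyen et al., 2026; Ene & Nguyen, 2026). ICP instead measures progress by which examples get clipped. Its scales build a Pietsch-type factorization, whose non-private computation was studied by Tropp (2009). Its Schatten-norm potential adapts an idea from robust filtering (Diakonikolas et al., 2022).

## 7 CONCLUSION AND LIMITATIONS

For independently embedded classes, the cut norm determines the recall that privacy permits on rare classes, and noisy prototypes nearly achieve it. The model excludes systematic similarity between classes and public banks correlated with a class's embedding. It therefore does not explain the gains that Anonymous (2027) report over the normalized sum on real features. The lower bound weakens as $\nu\to0$. ICP's constants and logarithmic factors are large, and we report no experiments.

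## REFERENCES

Anonymous. Distance-corrected private prototypes for long-tailed classification. Submitted to *ICLR*, 2027.

arXiv:2612.46744. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities.

R. Bassily, M. Mohri, and A. T. Suresh. Differentially private learning with margin guarantees. *NeurIPS*, 2022.

D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electronic Communications in Probability*, 2013.

G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

I. Diakonikolas, D. Kane, A. Pensia, and T. Pittas. Streaming algorithms for high-dimensional robust statistics. *ICML*, 2022.

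C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

A. Ene and H. L. Nguyen. Gap-free differentially private PCA for Gaussian data. arXiv:2609.31614, 2026.

V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

V. Feldman, G. Kornowski, and X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

M. Hardt and A. Roth. Beyond worst-case analysis in private singular vector computation. *STOC*, 2013.

H. L. Nguyen, J. Ullman, and L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. *ALT*, 2020.

T. D. Nguyen, A. Ene, and H. L. Nguyen. Adaptive power iteration method for differentially private PCA. arXiv:2602.11454, 2026.

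A. Orlitsky and A. T. Suresh. Competitive distribution estimation: Why is Good–Turing good. *NeurIPS*, 2015.

G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 2012.

Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2024.

J. A. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*, 2009.

G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.

D. Wahdany, M. Jagielski, A. Dziedzic, and F. Boenisch. Differentially private prototypes for imbalanced transfer learning. *AAAI*, 2025.

C. Wang, Y. Zhu, W. J. Su, and Y.-X. Wang. Neural collapse meets differential privacy. arXiv:2405.08920, 2024.

E. Wang, Y. Zhu, and Y.-X. Wang. Adapting to linear separable subsets with large-margin in differentially private learning. arXiv:2505.24737, 2025.

## A PROOFS OF THE MAIN RESULTS

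Besides standard Gaussian tail bounds and the Bernstein and Khintchine inequalities, we use the following facts.

- **Privacy** (Bun & Steinke, 2016). Gaussian noise of variance $\sigma^2$ on a query of sensitivity $\eta$ gives $\eta^2/(2\sigma^2)$-zCDP, and budgets add under adaptive composition. A $\rho$-zCDP mechanism has Rényi divergence of order $a$ at most $am^2\rho$ on datasets $m$ steps apart. It also satisfies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
- **Gaussian information inequalities** (Gross, 1975; Polyanskiy & Wu, 2024). A law $\mu$ with mean $m$ satisfies $\mathrm{KL}(\mu\|\mathcal N(0,I))\ge\|m\|^2/2$. If its density $f$ relative to $\mathcal N(0,I)$ is smooth and positive, this divergence is at most $\frac12\mathbb E_\mu\|\nabla\log f\|^2$. If $X,g$ are jointly Gaussian standard vectors with cross-covariance $\pm\sqrt\gamma\,I$, and $X-g-O$ is a Markov chain, then $I(X;O)\le\gamma I(g;O)$.
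- **Grothendieck's inequality** (Pisier, 2012). For a bounded kernel $F$ and measurable maps $a,h$ into the unit ball of a separable real Hilbert space, $\mathbb E[F(\xi,\zeta)\langle a(\xi),h(\zeta)\rangle]$ is at most twice its supremum over $\{\pm1\}$-valued maps. Here $\xi,\zeta$ are independent.
- **The Kearns–Saul inequality** (Berend & Kontorovich, 2013). For $B\sim\operatorname{Bernoulli}(\beta)$ and real $t$, $\log\mathbb Ee^{t(B-\beta)}\le t^2/(4\varphi(\beta))$, where $\varphi(\beta)=\log((1-\beta)/\beta)/(1-2\beta)\ge2$.

### A.1 Privacy

*Proof of Proposition 1.* Condition on all earlier releases. An example's scale and its membership in $U$ then depend only on that example. Adding or removing it changes each sum in Equation (5) by at most $\eta$ in norm. The vectors $w_0$ do not depend on the data. A record affects only the $T$ sums of its own class, so the total budget is $T\eta^2/(2\sigma^2)=\rho/(2p)$. Each sum costs $O(nd)$ operations, and $T=O(\log^7N)$. □

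### A.2 Coverage of an arbitrary dataset

At the start of a phase, define

$$M=\big(\eta\,r_j^{-1/2}\langle x_i,x_j\rangle\big)_{i\in U,\ j\in[n]}.$$

Let $B$ be the indices removed from $U$ in this phase, and let $B'$ be the indices whose scales double. Put $\kappa=1/(200p^2)$. We use $p\ge3$, $\log N\le p$, and $\eta\le\sigma\le1$.

**Lemma 8 (Clipping meets every leading direction).** *Suppose $\|M\|\ge2$. Let $a,b$ be unit vectors with $Mb=\lambda a$, $M^\top a=\lambda b$, and $\lambda\ge(1-\frac1{4p})\|M\|$. Conditional on the past,*

$$\Pr\{\|a_B\|^2+\|b_{B'}\|^2\le\kappa\}\le\tfrac12.$$

*Proof.* Let $v=\eta\sum_jb_jr_j^{-1/2}x_j$. Then $(\langle v,x_i\rangle)_{i\in U}=\lambda a$ and $0<\|v\|\le\eta\sqrt n$. Write $w_0=w^\perp+yv/\|v\|$, where $y\sim\mathcal N(0,\sigma^2)$. Condition on $w^\perp$ and all other noise in the phase. Call $y$ *quiet* if the resulting run has $\|a_B\|^2+\|b_{B'}\|^2\le\kappa$. We show that any two quiet values $y,y'$ differ by at most $\sigma$.

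Let $\Delta_t$ be the difference between the vectors $(\langle w_t,x_i\rangle)_{i\in U}$ in the two runs. The added noises cancel. Since $\psi$ is nondecreasing and 1-Lipschitz,

$$\Delta_0=\frac{(y-y')\lambda}{\|v\|}\,a,\qquad \Delta_t=MD_t'M^\top D_t\,\Delta_{t-1},\tag{15}$$

where $D_t,D_t'$ are diagonal matrices of secant slopes in $[0,1]$. We may take $D_t$ equal to one outside $B(y)\cup B(y')$, because neither run clips those coordinates. Likewise, $D_t'$ equals one outside $B'(y)\cup B'(y')$.

Let $D_{p+1}$ be the coordinate projection onto the complement of $B(y)\cup B(y')$. Both runs are quiet, so all these matrices satisfy

$$\|(I-D_t)a\|\le\sqrt{2\kappa}=\frac1{10p},\qquad\|(I-D_t')b\|\le\frac1{10p}.$$

Consider $a^*=D_{p+1}(MD_p'M^\top D_p)\cdots(MD_1'M^\top D_1)a$. Replace its $2p+1$ diagonal factors by the identity, one at a time from the right. Each replaced factor then acts on a multiple of $a$ or $b$. Hence

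$$\|a^*-\lambda^{2p}a\|\le\frac{2p+1}{10p}\|M\|^{2p}\le\frac14\|M\|^{2p}.$$

Bernoulli's inequality gives $\lambda^{2p}\ge\|M\|^{2p}/2$. Therefore $\|a^*\|\ge4^p/4\ge N^2/4$.

Every entry of $D_{p+1}\Delta_p$ has magnitude at most two. Equation (15) now gives

$$|y-y'|\le\frac{2\sqrt n\,\|v\|}{\lambda\|a^*\|}\le\frac{8\eta n}{N^2}\le\sigma.$$

The quiet values lie in an interval of length $\sigma$, which has probability at most $1/\sqrt{2\pi}<1/2$. □

**Lemma 9 (One epoch).** *Conditional on the past, an epoch ends with $\|M\|<2$ except with probability $e^{-2p}$.*

*Proof.* Put $q=4p^2$ and $\Phi(M)=\sum_l\lambda_l^q$, where $(\lambda_l,a_l,b_l)$ are the singular triples of $M$. Treat removed rows as zero. A phase replaces $M$ by $\Pi MQ$, where $\Pi$ zeroes the coordinates in $B$ and $Q$ multiplies those in $B'$ by $2^{-1/2}$. Thus $\|M\|$ never increases within an epoch.

For a symmetric contraction $R$ and a positive semidefinite $S$,

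$$\operatorname{tr}(RSR)^{q/2}\le\operatorname{tr}(RS^{q/2}R).$$

Indeed, Jensen's inequality gives $\langle Rf,SRf\rangle^{q/2}\le\langle Rf,S^{q/2}Rf\rangle$ for every unit vector $f$. Sum this over an eigenbasis of $RSR$. Applying the inequality to $MM^\top$ and $M^\top M$ yields

$$\Phi(\Pi M)\le\sum_l\lambda_l^q\big(1-\|(a_l)_B\|^2\big),\qquad\Phi(MQ)\le\sum_l\lambda_l^q\big(1-\tfrac12\|(b_l)_{B'}\|^2\big).$$

Both quantities bound $\Phi(\Pi MQ)$. Averaging with weights $1/3$ and $2/3$ gives

$$\Phi(\Pi MQ)\le\Phi(M)-\frac13\sum_l\lambda_l^q\big(\|(a_l)_B\|^2+\|(b_l)_{B'}\|^2\big).\tag{16}$$

Singular values below $(1-\frac1{4p})\|M\|$ contribute at most $ne^{-p}\|M\|^q\le\|M\|^q$ to $\Phi$. The remaining ones therefore contribute at least half of $\Phi$. When $\|M\|\ge2$, Lemma 8 and Equation (16) show that a phase multiplies $\Phi$ by at most $1-\kappa/12$ in conditional expectation.

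It follows that $\mathbb E[\Phi\,\mathbf 1\{\|M\|\ge2\}]$ contracts by this factor in every phase. Initially, $\Phi\le\|M\|_F^q\le N^q\le e^{4p^3}$. Since $\Phi\ge1$ when $\|M\|\ge2$, the failure probability is at most $e^{4p^3-J\kappa/12}=e^{-p^3}\le e^{-2p}$. □

*Proof of Theorem 2.* All epochs satisfy the conclusion of Lemma 9 except with probability $pe^{-2p}\le1/N$. Also, $|\sigma\langle g_t,x_j\rangle|\le1/2$ for all releases and examples, except with probability $2nTe^{-1/(8\sigma^2)}\le1/N$. Assume both events.

Let $z$ and $z'$ be the values of $\eta\operatorname{cut}(U)/n$ at the start and end of an epoch. If $r_j$ doubles in a phase, then $r_j\ge1$ implies that some step $t$ has

$$r_j\le2\,|\langle u_t-\sigma g_t,x_j\rangle|.$$

The coefficients in $u_t$ lie in $[-1,1]$, and $U$ only shrinks. Consequently,

$$\sum_j|\langle u_t-\sigma g_t,x_j\rangle|\le\eta\operatorname{cut}(U)\le nz.$$

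Each phase thus increases $\sum_jr_j$ by at most $2pnz$. At the end of the epoch, $\sum_jr_j\le n(1+Hz)$. Cauchy–Schwarz gives

$$nz'=\max_{\varepsilon}\big\|M(\sqrt{r_j}\,\varepsilon_j)_j\big\|_1\le\sqrt n\,\|M\|\Big(\sum_jr_j\Big)^{1/2}\le2n\sqrt{1+Hz}.$$

If $z\ge32H$, this implies $z'\le z/2$. The value of $z$ never increases and is initially at most $N$. After $p$ epochs it is at most $32H$. □

### A.3 From coverage to test error

*Proof of Theorem 3.* Fix a rare class and suppress its index.

**Reduction to a training example.** Let $e_{\rm out}(\xi)$ be the probability that a fresh example at $\xi$ has $|\langle w,x\rangle|\le1$ for all unprojected vectors $w$ of its class. Let $e_{\rm in}(\xi)$ be the same probability when the example is added to the training set. Proposition 1 implies $(1,1/N)$-DP. Conditioning on all features therefore gives $e_{\rm out}\le3e_{\rm in}+1/N$.

Each class has at most $T$ prototypes. Rarity gives $\eta n\le\sigma\sqrt d$. Projection in this class is thus inactive unless some standard Gaussian vector has norm above $2\sqrt d$, which has probability at most $Te^{-d/2}\le1/N$.

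The prototypes of other classes are independent of the test feature $X$. They have norm at most $3\sigma\sqrt d$, and $|\langle w,x\rangle|\le|\langle w,X\rangle|/(2\sqrt d)$. Some other class accepts with probability at most $2CTe^{-2/(9\sigma^2)}\le1/N$. Hence

$$\Gamma(e^{\rm ICP})\le3\Gamma(e_{\rm in})+3/N.\tag{17}$$

**From features to latent similarities.** Run ICP on $m=n+1\le N$ examples with independent positions $\zeta_1,\dots,\zeta_m$. Define $K_{ij}=\langle\zeta_i,\zeta_j\rangle$ for $i\ne j$ and $K_{ii}=1$. Let $\varepsilon$ be a sign vector that, given the positions, is independent of $G$ and the $z_j$.

Conditional on the positions and $\varepsilon$, the variable $\langle X_i,\sum_j\varepsilon_jX_j\rangle/d$ averages $d$ independent products of jointly Gaussian variables. Its mean is $(K\varepsilon)_i$ and its variance is at most $2m^2/d$. Except with probability $me^{-d/2}\le1/N$, every $x_i$ equals $X_i/(2\sqrt d)$. Since $\|K\varepsilon\|_1\le m^2$ always,

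$$\mathbb E\sum_{i\in U}|(K\varepsilon)_i|\le4\,\mathbb E\operatorname{cut}(U)+\frac{\sqrt2m^2}{\sqrt d}+\frac{m^2}N=O\!\left(\frac{Hm}\eta\right).\tag{18}$$

The last step uses Theorem 2, the bound $\operatorname{cut}(U)\le m^2$ on its failure event, and $m/\sqrt d\le2/\sqrt\rho\le2/\eta$.

Take $\varepsilon$ uniform and independent of everything else. Khintchine's inequality then bounds the rows $K_i$ of $K$:

$$\mathbb E\sum_{i\in U}\|K_i\|=O(Hm/\eta).\tag{19}$$

**From the sample to the shape.** Fix a sign function $\chi$. Put $v=\mathbb E[\chi(\zeta)\zeta]$ and $\varepsilon_j=\chi(\zeta_j)$. Given $\zeta_i$, the $n$ variables $W_j=\varepsilon_jK_{ij}$ with $j\ne i$ are independent, lie in $[-1,1]$, and have mean $\langle\zeta_i,v\rangle$.

Let $S=n\mathbb E[W_j^2\mid\zeta_i]$ and $L=\log(3N)$. Bernstein's inequality and the Chernoff lower-tail bound give, with probability at least $1-1/N$,

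$$\Big|\sum_{j\ne i}W_j-n\langle\zeta_i,v\rangle\Big|\le\sqrt{2SL}+2L,\qquad\sum_{j\ne i}W_j^2\ge S-\sqrt{2SL}\ge\frac S2-L.$$

Because $\|K_i\|\ge1$, the second bound gives $S\le4L\|K_i\|^2$. The first then implies

$$n|\langle\zeta_i,v\rangle|\le|(K\varepsilon)_i|+6L\|K_i\|.$$

On the exceptional event, the left side is at most $n$. Multiply by $\mathbf 1\{i\in U\}$, take expectations, and sum over $i$. By exchangeability, $\Pr\{i\in U\mid\zeta_i\}=e_{\rm in}(\zeta_i)$. Equations (18) and (19) give

$$nm\,\mathbb E\big[e_{\rm in}(\xi)|\langle\xi,v\rangle|\big]=O(LHm/\eta).$$

This bound is uniform in $\chi$, so $\Gamma(e_{\rm in})=O(LH/(n\eta))$. Equation (4) gives $LH=O(p^7)$ and $1/\eta=O(p^4\sqrt{\log(NC)/\rho})$. Finally, $\log(NC)=O(p\log C)$, and Equation (17) proves the theorem. □

### A.4 Information about a fresh example

Let $O$ be the output of any $\rho$-zCDP learner, taking values in a standard Borel space. We include any prediction randomness in $O$. Fix a class, with embedding $G$ and training examples $X_j=G\zeta_j+\nu(\zeta_j)z_j$. Let $X_0$ be a fresh example at a fixed position $\xi$, and write $I(\xi)=I(X_0;O)$.

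**Lemma 10 (Score bound).** *With $V_\xi=\sum_{j=1}^n\langle\xi,\zeta_j\rangle z_j/\nu(\zeta_j)$,*

$$2I(\xi)\le\mathbb E\big\|\mathbb E[V_\xi\mid G,O]\big\|^2.\tag{20}$$

*Proof.* Let $\pi(o\mid D)$ be the output density relative to the output law on the empty dataset. Group privacy ensures that it exists and that $\mathbb E_D\,\pi(o\mid D)^2<\infty$ for almost every $o$. Define $f_o(x)=\mathbb E[\pi(o\mid D)\mid X_0=x]$.

The matrix $G'=G-X_0\xi^\top$ is jointly Gaussian with $X_0$ and uncorrelated with it, hence independent of it. Moreover,

$$X_j=\langle\xi,\zeta_j\rangle X_0+G'\zeta_j+\nu(\zeta_j)z_j.$$

Shifting $X_0$ by $y$ has the same effect on the training data as shifting each $z_j$ by $a_jy$, where $a_j=\langle\xi,\zeta_j\rangle/\nu(\zeta_j)$. A Gaussian change of measure gives

$$f_o(x+y)=\mathbb E\Big[\pi(o\mid D)\exp\Big(\langle y,V_\xi\rangle-\tfrac12\|y\|^2\textstyle\sum_ja_j^2\Big)\,\Big|\,X_0=x\Big].$$

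The $a_j$ are bounded, so the second-moment bound permits differentiation under the expectation. Thus $f_o$ is smooth and positive, and $\nabla\log f_o(x)=\mathbb E[V_\xi\mid X_0=x,O=o]$.

Given $O=o$, the density of $X_0$ relative to $\mathcal N(0,I_d)$ is proportional to $f_o$. The log-Sobolev inequality gives $2I(\xi)\le\mathbb E\|\mathbb E[V_\xi\mid X_0,O]\|^2$. By Jensen's inequality, conditioning on $(G,z_0,O)$ can only increase the right side. The test noise $z_0$ is independent of $(G,O,V_\xi)$ and may be dropped. □

**Lemma 11 (Bounded contributions).** *For every $\xi$,*

$$I(\xi)\le\rho\,(ns(\xi)+1/2)^2/\nu^2.\tag{21}$$

*There is also a single measurable map $h$ into the unit ball of a separable Hilbert space such that, for every $\xi$,*

$$\sqrt{2I(\xi)}\le\frac{4n\sqrt\rho}\nu\,\big\|\mathbb E_\zeta[\langle\xi,\zeta\rangle h(\zeta)]\big\|.\tag{22}$$

*Proof.* Condition on $G$ and $\zeta_{1:n}$. The output law with record $j$ deleted does not depend on $z_j$. By privacy and convexity, the output law given $z_j$ has KL divergence at most $\rho$ from it. The conditional mutual information between $z_j$ and $O$ is therefore at most $\rho$. It follows that $\mathbb E[z_j\mid G,\zeta_{1:n},O]$ has conditional $L^2$ norm at most $\sqrt{2\rho}$.

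Lemma 10 and the Jensen and Minkowski inequalities now give

$$I(\xi)\le\frac\rho{\nu^2}\,\mathbb E\Big(\sum_j|\langle\xi,\zeta_j\rangle|\Big)^2\le\frac\rho{\nu^2}\big(n^2s(\xi)^2+ns(\xi)\big).$$

This proves Equation (21).

For Equation (22), let $L_j(\zeta,z)$ be the likelihood ratio of $O$ given $(G,\zeta_j=\zeta,z_j=z)$ relative to $O$ given $G$. By Bayes' rule, it is also the posterior density of $(\zeta_j,z_j)$ given $(G,O)$, relative to its prior. Define

$$h_j(\zeta)=\frac{\mathbb E_z[zL_j(\zeta,z)]}{\nu(\zeta)}.$$

We regard $h_j(\zeta)$ as an element of the Hilbert space of square-integrable $\mathbb R^d$-valued functions of $(G,O)$. Then

$$\mathbb E[V_\xi\mid G,O]=\sum_j\mathbb E_\zeta[\langle\xi,\zeta\rangle h_j(\zeta)].$$

The coordinates of $z$ are orthonormal and orthogonal to constants. Bessel's inequality gives $\|\mathbb E_z[zL_j]\|^2\le\mathbb E_z(L_j-1)^2$.

Replacing one record takes two neighboring steps, so the corresponding output laws have order-two Rényi divergence at most $8\rho$. Joint convexity of $\chi^2$ divergence gives, for every $(\zeta,z)$,

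$$\mathbb E_{G,O}(L_j(\zeta,z)-1)^2\le e^{8\rho}-1\le16\rho.$$

Hence $\|h_j(\zeta)\|\le4\sqrt\rho/\nu$. Take $h=\frac\nu{4n\sqrt\rho}\sum_jh_j$ and apply Lemma 10. □

### A.5 Recall bounds and instance optimality

**Lemma 12 (From information to recall).** *Put $\ell_c=\max\{2,\log(1/\beta_c)\}$. For every position $\xi$ and every set $\mathcal T$ of at least $\sqrt C$ classes,*

$$1-e_c^A(\xi)\le\beta_c+\sqrt{\frac{I_c(\xi)}{\ell_c}},\qquad\frac1{|\mathcal T|}\sum_{c\in\mathcal T}\ell_c^{-1/2}\le\frac3{\sqrt{\log C}}.\tag{23}$$

*Proof.* Let $R=1-e_c^A(\xi)$. Prediction of $c$ has probability $R$ under the joint law of $(X_0,O)$ and probability $\beta_c$ under the product of the marginals. Data processing gives

$$\mathrm{kl}(R\,\|\,\beta_c)\le I_c(\xi),\tag{24}$$

where $\mathrm{kl}$ is binary relative entropy. If $\beta_c\in\{0,1\}$, finiteness of $I_c(\xi)$ forces $R=\beta_c$. Otherwise, the variational formula for relative entropy and the Kearns–Saul inequality give $\mathrm{kl}(R\|\beta)\ge\varphi(\beta)(R-\beta)^2$.

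We also have $\varphi(\beta)\ge\log(1/\beta)$. This is immediate for $\beta\ge1/2$. For $\beta<1/2$, it is equivalent to $2\beta\log(1/\beta)+\log(1-\beta)\ge0$. The left side is concave and vanishes at $0$ and $1/2$. This proves the first claim.

Let $t=|\mathcal T|$. At most $\sqrt t$ classes have $\beta_c>t^{-1/2}$. The average in Equation (23) is therefore at most $(2t)^{-1/2}+\sqrt{2/\log t}$. The second claim follows from $t\ge\log t\ge\frac12\log C$. □

*Proof of Theorem 4.* In Equation (22), write the norm as an inner product with a unit vector $a(\xi)$. Grothendieck's inequality for the kernel $\omega_c(\xi)\langle\xi,\zeta\rangle$ gives

$$\mathbb E\big[\omega_c\sqrt{I_c}\big]\le\frac{6n_c\sqrt\rho}\nu\,\Gamma_c(\omega_c)=\frac{6\sqrt{\log C}}\nu\cdot\frac{\Gamma_c(\omega_c)}{\theta_c}.$$

Multiply the first bound in Equation (23) by $\omega_c$ and average over positions and classes. The second bound and $\sum_c\beta_c=1$ prove Equation (8). Equation (9) follows from Equations (21) and (24), since $\mathrm{kl}(R\|\beta)\ge R\log(1/\beta)-\log2$. □

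*Proof of Theorem 5.* By Theorem 3, $e_c^{\rm ICP}$ is an admissible weight in the definition of $\tau_c(\Lambda\theta_c)$. This gives the last inequality in Equation (10). Proposition 1 gives the middle one.

For any weights with $\Gamma_c(\omega_c)\le\alpha\nu\theta_c/18$, the right side of Equation (8) is at most $\alpha+1/|\mathcal T|$. Use $e_c^A\ge\omega_c-\omega_c(1-e_c^A)$ and take the supremum over these weights. This gives the first inequality.

A competitor with the smaller class sizes has resolutions $\theta_c'\ge18\Lambda\theta_c/(\alpha\nu)$. Applying Equation (8) to it with $\omega_c=e_c^{\rm ICP}$ proves Equation (11). The error comparison follows from $e_c^{\rm ICP}\le e_c^A+e_c^{\rm ICP}(1-e_c^A)$. □

### A.6 One-shot releases

*Proof of Theorem 6.* Suppress the class index. Equation (13) is trivial for $t<1$, so assume $t\ge1$. Define

$$W=\sqrt{\frac{2\rho}d}\,\Big\langle X_0,\ \frac{\sum_jX_j}{(1+\delta)\sqrt d}+Z\Big\rangle.$$

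Coherence gives $\mathbb EW=t/(1+\delta)$. Given the positions, $\langle X_0,\sum_jX_j\rangle/d$ has variance at most $2n^2/d$. Its conditional mean $\sum_j\langle\xi,\zeta_j\rangle$ has variance at most $ns(\xi)$. The term involving $Z$ is uncorrelated with the rest and has variance one. Thus

$$\operatorname{Var}W\le2\rho\big(ns(\xi)+2n^2/d\big)+1\le t/2+2\delta^2+1\le2t.$$

Chebyshev's inequality gives $W\ge(1-2\delta)t$ except with probability $2/(\delta^2t)$.

Except with probability $(n+1)e^{-\delta^2d/2}$, every $X_j$ and the vector $\sqrt{2\rho}\,Z$ have norm at most $(1+\delta)\sqrt d$. On this event, $W=\sqrt{2\rho/d}\,\langle X_0,Y\rangle$ and

$$\|Y\|\le n+\|Z\|\le(1+2\delta)\sqrt{d/(2\rho)}.$$

On both events, the correct class has score at least $(1-4\delta)t$. Every other score is standard normal, because its release is independent of $X_0$. A union bound proves Equation (13).

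Now take $\delta=1/8$. We claim that $t\,e^{\rm sum}(\xi)=O(\sqrt{\log C})$ uniformly in $\xi$. This is immediate for $t\le4\sqrt{\log C}$. For larger $t$, Equation (13) and $t\le N$ give

$$t\,e^{\rm sum}(\xi)\le te^{-t^2/16}+128+N^2e^{-d/128}=O(1).$$

Consequently, $\Gamma(e^{\rm sum})=\mathbb E[s\,e^{\rm sum}]=O(\theta)$. This replaces Theorem 3 in the proof of Theorem 5. □

*Proof of Proposition 7.* Fix a class. Put $g=Gv$ and $S=\sum_j\phi(X_j)$, and let $Y$ be its noisy sum. Two training examples are standard Gaussian vectors with correlation $\gamma$ or $-\gamma$, each with probability one half. Let $\phi^{(l)}$ be the degree-$l$ Hermite component of $\phi$. Mehler's formula gives

$$\mathbb E\langle\phi(X_1)-\mathbb E\phi,\ \phi(X_2)-\mathbb E\phi\rangle=\sum_{l\ge2\text{ even}}\gamma^l\,\mathbb E\|\phi^{(l)}\|^2\le\gamma^2.$$

Comparing the law of $Y$ given $S$ with $\mathcal N(\mathbb ES,I/(2\rho))$ yields

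$$I(g;Y)\le I(S;Y)\le\rho\,\mathbb E\|S-\mathbb ES\|^2\le\rho(n+\gamma^2n^2).$$

The other releases are independent of $(g,Y)$, and the counts are fixed. A fresh example at either position has correlation $\pm\sqrt\gamma$ with $g$. Gaussian strong data processing therefore gives $I_c(\xi)\le\rho\gamma(n+\gamma^2n^2)$. Lemma 12 with $\mathcal T=[C]$ proves Equation (14). □
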